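\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\e}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\scal}[2]{\langle #1,#2\rangle}

\begin{document}
\parindent0pt
\parskip7pt

\title{\bf Convergence rates of a nudging technique in thermoacoustic tomography: large gains and limited view}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The back and forth nudging (BFN) algorithm of Bonnefond and Marinesque recovers the initial pressure in thermoacoustic tomography from measurements in a spherical shell. We estimate its contraction factor in three dimensions, for noise-free data. For constant speed and complete data, the factor is at most $e^{-\gamma k}$, where $k$ is the nudging parameter and $\gamma$ is explicit. If the feedback is radial, the factor is also at most $\min\{(1+\kappa)^{-1/2},\sqrt6/(1+\kappa)\}$, where $\kappa$ is the integral of the gain across the shell. For radial feedback and objects supported in a ball, the exponent $\gamma$ is optimal, and the second bound is within a factor $3/2$ of the best bound in terms of $\kappa$. For constant speed and data near a spherical cap, such as a half-sphere, we obtain an explicit factor for objects strictly inside the convex hull of the cap. For variable speed and complete radial feedback, we bound the factor in terms of local energy decay.
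\end{abstract}

\section{Introduction}

In ThermoAcoustic Tomography (TAT), a short electromagnetic pulse heats a body and sets off a pressure wave, which is recorded outside. The image sought is the initial value of this wave. In most applications the detectors cover only part of a sphere.

The \emph{back and forth nudging} (BFN) of Auroux and Blum~\cite{AB} was applied to this problem by Bonnefond and Marinesque~\cite{BM}. Their algorithm propagates the current estimate forward, then solves the wave equation backward with a feedback term of strength $k$, which acts in a shell of thickness of order $\e$. Their main theorem concerns constant speed and complete data in $\R^3$. Its proof shows that one iteration multiplies the energy of the error by at most
\begin{equation}\label{old}
1-\frac{k\e}{2}e^{-4k}.
\end{equation}
This number is never below $1-\e/(8e)$, and it tends to $1$ as $k\to\infty$. The experiments of~\cite{BM} use a large $k$ and converge much faster. They also succeed with half of the detectors, a case that the theorem does not cover.

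Convergence itself is now well understood for related schemes. Ramdani, Tucsnak and Weiss~\cite{RTW} derive geometric convergence from exact observability, and Haine~\cite{Ha} identifies the limit without this assumption. Nguyen and Kunyansky~\cite{NK} treat reflecting cavities under the geometric control condition. Chervova and Oksanen~\cite{CO} obtain geometric convergence with variable speed and partial data under a visibility condition. Imperiale, Moireau and Tonnoir~\cite{IMT} analyse observers with interior measurements in unbounded domains. To our knowledge, these works give neither the optimal dependence of the rate on the gain nor an explicit rate for a half-sphere of detectors in free space.

We address both questions. In the setting of~\cite{BM} (dimension three, constant speed, noise-free data), our bounds for the contraction factor $\norm K$ read as follows.
\begin{itemize}
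\item With complete data, $\norm K\le e^{-k\e^2/8}$ for all $k>0$. If the feedback is radial, we determine $\lim_{k\to\infty}k^{-1}\log\norm K$.
\item With complete data and radial feedback,
\[
\norm K\le\min\Big\{\frac1{\sqrt{1+k\e}},\frac{\sqrt6}{1+k\e}\Big\}.
\]
For example, $k\e=3$ at least halves the error at each iteration, however thin the shell is.
\item With data near a half-sphere, and objects in the corresponding half-ball at distance at least $\delta$ from its flat face,
\[
\norm K^2\le1-\frac{k\delta\e^2}{3(1+2k)^2}.
\]
\end{itemize}
Under a stronger geometric condition, we also obtain a limited view bound which depends only on the integral of the gain. For variable speed and complete radial feedback, we bound $\norm K$ by means of local energy decay, as Stefanov and Uhlmann~\cite{SU} did for their Neumann series.

The usual argument counts only the energy dissipated by the feedback. But a strong feedback also reflects the incoming error wave, and the reflected part is harmless. For large gains we therefore estimate the \emph{transmitted} wave. The main step is a lower bound for the solutions of the radial equation, obtained by viewing them as entire functions of the gain. The half-sphere result rests on a trace identity with an affine weight, a companion to the identities of Finch, Patch and Rakesh~\cite{FPR}. Our second limited view result borrows a causality argument from Do and Kunyansky~\cite{DK}.

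Section~\ref{pres} describes the algorithm and states the results. Section~\ref{sec:full} treats complete data with constant speed, and Section~\ref{sec:partial} treats limited view and variable speed.

\subsection*{Notation}

We write $B_r$ and $S_r$ for the open ball and the sphere of radius $r$ centered at $0\in\R^3$, and $A(r_1,r_2)=\{r_1<|x|<r_2\}$. Waves are real valued. The state of a wave $u$ at time $t$ is $u[t]=(u(\cdot,t),\partial_tu(\cdot,t))$. The Laplace transform is $\hat\eta(s)=\int_\R e^{-st}\eta(t)\ud t$.

\section{Presentation of the method}\label{pres}

\subsection{The TAT problem}

Fix $0<R<R'$, a time $T\ge R+R'$ and a non-empty open set $\Omega\subset B_R$. The speed $c$ is measurable, lies between two positive constants, and equals $1$ outside $B_R$. The gain is $a=k\phi$, where $k>0$ and $\phi:\R^3\to[0,1]$ is measurable and vanishes outside $A(R,R')$. Put
\[
L_a=c^{-2}\partial_{tt}-\Delta+a\partial_t .
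\]
The object $f_0$ is supported in $\overline\Omega$. The pressure solves $L_0p_{\rm data}=0$ with $p_{\rm data}[0]=(f_0,0)$, and it is known on $\{\phi>0\}\times[0,T]$.

In~\cite{BM} one has $R=1-\e$, $R'=1+\e$, $T=2$ and $\Omega=B_R$, and $\phi=1$ within distance $\e/2$ of an observation surface contained in $S_1$.

\subsection{Some facts about the wave equation}

Let $\mathcal H=\dot H^1(\R^3)\times L^2(\R^3)$, with the energy norm
\[
\norm{(u_0,u_1)}^2=\frac12\int_{\R^3}\big(|\nabla u_0|^2+c^{-2}u_1^2\big).
\]
The equation $L_aw=0$ defines a semigroup $W_a(t)$ on $\mathcal H$, with finite speed of propagation, and
\begin{equation}\label{energy}
\norm{w[T]}^2=\norm{w[0]}^2-\int_0^T\!\!\int_{\R^3}a(\partial_tw)^2 .
\end{equation}

A \emph{free wave} is a finite energy solution of $(\partial_{tt}-\Delta)z=0$ in $\R^3\times\R$. We use the translation representation of Lax and Phillips~\cite[Chapter IV]{LP}. The formula
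\begin{equation}\label{LP}
z_h(x,t)=\frac1{2\pi}\int_{S_1}h(t-x\cdot\theta,\theta)\ud\theta
\end{equation}
extends from $C_0^\infty$ to a bijection between $L^2(\R\times S_1)$ and the free waves, and the energy of $z_h$ is $\norm h^2_{L^2}$. We call $h$ the \emph{profile} of $z_h$. The wave $z_h(x,-t)$ has profile $h(-\tau,-\theta)$. If $z[0]=(z_0,z_1)$ has compact support, then
\begin{equation}\label{radon}
h(\tau,\theta)=-\frac1{4\pi}\Big(\partial_\tau^2\int_{x\cdot\theta=-\tau}z_0+\partial_\tau\int_{x\cdot\theta=-\tau}z_1\Big).
\end{equation}

\subsection{Nudging}

In~\cite{BM}, each iterate is multiplied by the indicator function of $\Omega$, and the error is measured in $H^1_0$. This multiplication does not preserve $H^1$, so either the norm or the truncation has to be adjusted. We treat both choices:
\begin{itemize}
\item $X=H^1_0(\Omega)$, $\Pi$ is the orthogonal projection of $\dot H^1(\R^3)$ onto $X$, and $\iota f=(f,0)$;
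\item $X=L^2(\Omega)$, $\Pi$ is multiplication by $\mathbf 1_\Omega$, and $\iota f=(0,f)$. This choice is considered only when $c\equiv1$.
\end{itemize}
In both cases we set $\norm f=\norm{\iota f}$, which is a constant multiple of the usual norm.

\begin{Definition}[BFN iterate~\cite{BM}]
Let $f_n\in X$, $n\ge1$, be an estimate of $f_0\in X$.
\begin{enumerate}
\item Solve $L_0p_n=0$ on $[0,T]$ with $p_n[0]=(f_n,0)$.
\item Solve $L_0\tilde p_n=a\,\partial_t(\tilde p_n-p_{\rm data})$ backward from $\tilde p_n[T]=p_n[T]$.
\item Put $f_{n+1}=\Pi\,\tilde p_n(\cdot,0)$.
\end{enumerate}
\end{Definition}

Then $f_{n+1}-f_0=K(f_n-f_0)$, where $K$ is a bounded linear operator on $X$ (Lemma~\ref{dual}). Its norm is the contraction factor.

In the statements below, $\phi_0:(0,\infty)\to[0,1]$ is measurable, vanishes outside $(R,R')$, and is not almost everywhere zero. We set
\[
\kappa=k\int_R^{R'}\phi_0,\qquad
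\Lambda(\lambda)=\int_R^{R'}\Big(\sqrt{\lambda^2+\lambda\phi_0(r)}-\lambda\Big)\ud r,
\]
\[
\gamma=\max_{\lambda>0}\big(\Lambda(\lambda)-2R\lambda\big).
\]
Since $\Lambda(0)=0$ and $\Lambda'$ decreases strictly from $+\infty$ to $0$, the maximum is attained and $\gamma>0$.

\begin{Theorem}[Complete data]\label{full}
Let $c\equiv1$, and let $X$ be $H^1_0(\Omega)$ or $L^2(\Omega)$.
\begin{itemize}
\item[(a)] If $\phi(x)\ge\phi_0(|x|)$ for all $x$, then $\norm K\le e^{-\gamma k}$.
\item[(b)] If $\phi(x)=\phi_0(|x|)$ for all $x$, then $K$ is self-adjoint and
\[
\norm K\le\min\Big\{\frac1{\sqrt{1+\kappa}},\frac{\sqrt6}{1+\kappa}\Big\}.
\]
\item[(c)] Let $\Omega=B_R$. If $\phi(x)=\phi_0(|x|)$, then
\[
\lim_{k\to\infty}\frac1k\log\norm K=-\gamma .
\]
Moreover, the supremum of $\norm K$ over the radial gains with a given $\kappa$ is at least $2/(2+\kappa)$.
\end{itemize}
\end{Theorem}

The bound in (b) is less than $\frac32\cdot\frac2{2+\kappa}$ for every $\kappa$. Self-adjointness gives $\norm{K^n}=\norm K^n$, so the lower bounds in (c) also apply to the asymptotic rate of the iteration.

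If $\phi_0$ is the indicator function of an interval of length $\e$, then $\gamma=\frac12(\sqrt{R+\e}-\sqrt R)^2$. For $R=1-\e$ this is at least $\e^2/8$.

\begin{Theorem}[Limited view]\label{partial}
Let $c\equiv1$, and let $X$ be $H^1_0(\Omega)$ or $L^2(\Omega)$.
\begin{itemize}
\item[(a)] Let $H\in\R$ and $\delta>0$. If $\phi(x)\ge\phi_0(|x|)$ for $x_3<H$, and $\Omega\subset\{x_3\le H-\delta\}$, then
\[
\norm K^2\le1-\frac{3k\delta}{4(1+kT)^2}\int_R^{R'}\frac{\rho-R}{\rho(\rho+H)}\,\phi_0(\rho)\ud\rho .
\]
\item[(b)] Suppose that $\phi(x)=\phi_0(|x|)$ outside a measurable set $G\subset A(R,R')$, on which $\phi$ may vanish. Put $d(y)=\operatorname{dist}(y,\Omega)$. If
\begin{equation}\label{gap}
|y-y'|\le d(y)+d(y')\qquad\text{for all }y,y'\in G,
\end{equation}
then $\norm K^2\le\dfrac{2+\kappa}{2+2\kappa}$.
\end{itemize}
\end{Theorem}

The half-sphere bound of the introduction follows from (a) with $H=0$ and $\phi_0=\mathbf 1_{(1-\e/2,1+\e/2)}$, since the integral is then at least $4\e^2/9$. Condition~\eqref{gap} holds if $\operatorname{diam}G\le2\operatorname{dist}(G,\Omega)$. An example is the lower half-ball with $G=A(R,R')\cap\{x_3\ge R'/\sqrt2\}$.

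\begin{Theorem}[Variable speed]\label{speed}
Let $X=H^1_0(\Omega)$, $\phi(x)=\phi_0(|x|)$ and $T\ge3R'$. Let $\mathcal E(T)$ be the supremum of $\norm{W_0(t)\iota f}^2_{H^1(B_{2R'})\times L^2(B_{2R'})}$ over $\norm f\le1$ and $T-3R'\le t\le T$. Then
\[
\norm K^2\le\frac{1+C\kappa\,\mathcal E(T)}{1+\kappa},
\]
where $C$ depends only on $R'$ and $\inf c$.
\end{Theorem}

If $c$ is smooth and non-trapping, $\mathcal E(T)$ decays exponentially as $T\to\infty$~\cite[Chapter X]{Va}. For such speeds, the bound tends to $1/(1+\kappa)$.

\section{Proof of Theorem~\ref{full}}\label{sec:full}

In Sections~\ref{s:error} and~\ref{s:leak} the speed may be variable, for later use.

\subsection{The error operator}\label{s:error}

\begin{Lemma}\label{dual}
For all $f,g\in X$,
\begin{equation}\label{duality}
\scal{Kf}{g}=\scal{W_a(T)W_0(-T)\iota f}{\iota g}=\scal{W_0(T)\iota f}{W_a(T)\iota g}.
\end{equation}
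\end{Lemma}

\begin{proof}
Let $f=f_n-f_0$, and let $p$ solve $L_0p=0$, $p[0]=(f,0)$. This wave is even in time. Hence $u(x,t)=(\tilde p_n-p_{\rm data})(x,-t)$ satisfies
\[
L_au=0\ \text{ on }[-T,0],\qquad u[-T]=p[-T],\qquad Kf=\Pi u(\cdot,0).
\]
This is the first equality when $X=H^1_0(\Omega)$.

Let $X=L^2(\Omega)$ and $f\in C_0^\infty(\Omega)$. Let $z$ be the free wave with $z[0]=(0,f)$, so that $\partial_tz=p$. Solve $L_av=0$ with $v[-T]=z[-T]$. By Huygens' principle $ap(\cdot,-T)=0$, so $(\partial_tv)[-T]=p[-T]$. Thus $u=\partial_tv$, which gives the first equality. For general $f\in L^2(\Omega)$ the waves are understood as limits in $C([-T,0];L^2)$, and the equality persists.

Let $J(u_0,u_1)=(u_0,-u_1)$. If $L_au=0$ and $L_{-a}v=0$, then $\scal{u[t]}{v[t]}$ is constant. Therefore $W_a(T)^*=JW_a(T)J$. The second equality follows from this, from $W_0(-T)=JW_0(T)J$, and from $J\iota=\pm\iota$.
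\end{proof}

From now on $g\in C_0^\infty(\Omega)$, which suffices by density, and
\[
w[t]=W_a(t)\iota g .
\]
We denote by $h_f$ the profile of the free wave with initial state $\iota f$. By~\eqref{radon},
\begin{equation}\label{sym}
h_f(\tau,\theta)=0\ \text{ for }|\tau|>R,\qquad h_f(-\tau,-\theta)=\pm h_f(\tau,\theta),
\end{equation}
where the sign depends only on $X$.

\subsection{Weighted energy inequality}

We prove (a) with a weight of Agmon type. Fix $\lambda>0$ and put $\sigma=k\lambda$. Let $\Psi=0$ on $B_R$ and
\[
\Psi(x)=k\int_R^{|x|}\sqrt{\lambda^2+\lambda\phi_0(r)}\ud r\qquad(|x|\ge R).
\]
Then $|\nabla\Psi|^2\le\sigma(\sigma+a)$. Since $w(\cdot,t)$ has compact support,
\begin{multline*}
\frac{\rm d}{{\rm d}t}\,\frac12\int e^{2(\Psi-\sigma t)}\big((\partial_tw)^2+|\nabla w|^2\big)\\
=-\int e^{2(\Psi-\sigma t)}\big((\sigma+a)(\partial_tw)^2+\sigma|\nabla w|^2+2\partial_tw\,\nabla\Psi\cdot\nabla w\big)\le0 .
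\end{multline*}
At $t=0$ the weighted energy equals $\norm g^2$. By Huygens' principle, $W_0(T)\iota f$ is supported in $\{|x|\ge T-R\}$. As $T-R\ge R'$, we have $\Psi-\sigma T\ge k(\Lambda(\lambda)-2R\lambda)$ on this set. So~\eqref{duality} gives
\[
|\scal{Kf}g|\le e^{-k(\Lambda(\lambda)-2R\lambda)}\norm f\norm g ,
\]
and (a) follows.

\subsection{The radial equation}

Put $b=k\phi_0$. For an integer $\ell\ge0$ and $s\ne0$, consider
\begin{equation}\label{ode}
y''=\Big(s^2+sb(r)+\frac{\ell(\ell+1)}{r^2}\Big)y .
\end{equation}
For $b=0$, two solutions are the modified Riccati--Bessel functions
\[
U_0(r,s)=\frac{sr}2\int_{-1}^1e^{sr\mu}P_\ell(\mu)\ud\mu,\qquad V_0(r,s)=e^{-sr}q_\ell(sr).
\]
Here $P_\ell$ is the Legendre polynomial and $q_\ell(z)=\sum_{j=0}^\ell\frac{(\ell+j)!}{j!(\ell-j)!}(2z)^{-j}$. One has $U_0'V_0-U_0V_0'=s$ and, for real $\xi\ne0$,
\begin{equation}\label{modulus}
|q_\ell(i\xi)|^2=\sum_{j=0}^\ell\frac{(2j)!\,(\ell+j)!}{(j!)^2(\ell-j)!}(2\xi)^{-2j}\ge1;
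\end{equation}
see~\cite[\S\S10.49--10.54]{NIST}. Let $U$ and $V$ be the solutions of~\eqref{ode} with $U=U_0$ for $r\le R$ and $V=V_0$ for $r\ge R'$. The Jost function
\[
F_\ell(s)=s^{-1}(U'V-UV')
\]
is independent of $r$ and holomorphic for $s\ne0$.

\begin{Lemma}\label{hadamard}
For $\re s\ge0$, $s\ne0$ and $r>0$,
\[
|U(r,s)|\ge|U_0(r,s)|,\qquad|V(r,s)|\ge e^{-r\re s},\qquad|F_\ell(s)|\ge1 .
\]
\end{Lemma}

\begin{proof}
By continuity we may assume $\re s>0$. Replace $b$ by $\lambda b$ with $\lambda\in\mathbb C$, and let $D(\lambda)$ be one of $U(r,s)$, $V(r,s)$, $F_\ell(s)$. This function is entire. Gronwall's lemma, applied to $(1+|\lambda|)^{1/2}|y|+|y'|$, shows that its order is at most $1/2$.

If $D(\lambda)=0$, the equation has a non-zero solution $y$ on $(0,r)$, $(r,\infty)$ or $(0,\infty)$ which vanishes, or decays exponentially, at each end. Multiply the equation by $\bar y/s$, integrate, and take real parts:
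\[
\re\frac1s\int\Big(|y'|^2+\frac{\ell(\ell+1)}{r^2}|y|^2\Big)+\re s\int|y|^2+\re\lambda\int b|y|^2=0 .
\]
So every zero $\lambda_n$ of $D$ has negative real part. Hadamard's theorem gives $D(1)=D(0)\prod_n(1-1/\lambda_n)$, and each factor has real part larger than $1$. Hence $|D(1)|\ge|D(0)|$.

It remains to check that $|q_\ell|\ge1$ in the right half-plane. By the above with $\lambda=0$, $q_\ell$ has no zero there. The rational function $1/q_\ell$ tends to $1$ at infinity, and by~\eqref{modulus} its modulus is at most $1$ on the imaginary axis. The maximum principle concludes.
\end{proof}

Fix an orthonormal basis of real spherical harmonics $Y_{\ell m}$, and write $u_{\ell m}(r,t)$ for the coefficients of a wave $u$. If $h=\sum\eta_{\ell m}(\tau)Y_{\ell m}(\theta)$, then~\eqref{LP} and the Funk--Hecke formula give $(z_h)_{\ell m}=\int_{-1}^1\eta_{\ell m}(t-r\mu)P_\ell(\mu)\ud\mu$. Thus
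\begin{equation}\label{funk}
sr\,\widehat{(z_h)_{\ell m}}(r,s)=2(-1)^\ell\,\hat\eta_{\ell m}(s)\,U_0(r,s).
\end{equation}

\begin{Lemma}\label{exterior}
Let $\rho\in(R,R')$, and let $h\in C_0^\infty(\R\times S_1)$ be supported in $\{\tau<T-R'\}$. Let $\zeta$ solve $L_{-b}\zeta=0$ for $|x|>\rho$, $t\le T$, with $\zeta=0$ on $S_\rho$ and $\zeta[T]=z_h[T]$. Then
\[
\int_{-\infty}^T\int_{S_\rho}(\partial_r\zeta)^2\le4\norm h^2 .
\]
\end{Lemma}

\begin{proof}
For $t\ge T$, the wave $z_h$ vanishes near $\overline{B_{R'}}$. So $\zeta$ is a strong solution, and we may extend it by $z_h$ for $t\ge T$. Now reverse time, which preserves the norm of the profile. Keeping the same letters, we have $L_b\zeta=0$, and $\zeta=z_h$ for $t\le-T$.

For $\re s>0$, the function $y=r\hat\zeta_{\ell m}(r,s)$ solves~\eqref{ode} and vanishes at $\rho$. The difference $\zeta-z_h$ has bounded energy and vanishes for $t\le-T$. Hence $y-r\widehat{(z_h)_{\ell m}}$ is square integrable on $(R',\infty)$, and is a multiple of $V$ there. Evaluating $y'V-yV'$ at $\rho$ and beyond $R'$, we get from~\eqref{funk}
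\[
y'(\rho)V(\rho,s)=2(-1)^\ell\hat\eta_{\ell m}(s).
\]
By Lemma~\ref{hadamard}, $|\rho\,\partial_r\hat\zeta_{\ell m}(\rho,s)|\le2e^{\rho\re s}|\hat\eta_{\ell m}(s)|$. Apply Plancherel's theorem on the line $\re s=\sigma$, let $\sigma\to0$ using Fatou's lemma, and sum over $\ell,m$.
\end{proof}

\subsection{The energy that crosses the shell}\label{s:leak}

Suppose that $a(x)=b(|x|)$ outside a measurable set $G\subset A(R,R')$, and that either $G=\emptyset$ or $c\equiv1$. Put
\[
\tau_G(\theta)=\inf_{y\in G}\big(d(y)-y\cdot\theta\big),\qquad\tau_0=\min\{T-R',\tau_G\},
\]
with $\tau_\emptyset=+\infty$. The function $\tau_0$ is continuous. Let $\mathcal D$ be the set of states $z_h[T]$ with $h=0$ on $\{\tau\ge\tau_0(\theta)\}$. These states vanish on $B_{R'}$, so their norm in $\mathcal H$ is $\norm h$, whatever $c$ is. Let $Q$ be the orthogonal projection of $\mathcal H$ onto $\mathcal D$.

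\begin{Proposition}\label{leak}
For every $f\in X$,
\[
\norm{Kf}^2\le\norm f^2-\frac\kappa{1+\kappa}\norm{QW_0(T)\iota f}^2 .
\]
\end{Proposition}

\begin{proof}
Take $h\in C_0^\infty(\{\tau<\tau_0(\theta)\})$ and $\rho\in(R,R')$, and let $\zeta$ be as in Lemma~\ref{exterior}. Since $w[0]$ vanishes outside $B_\rho$ and $z_h[T]$ vanishes inside, Green's formula gives
\begin{equation}\label{green}
2\scal{z_h[T]}{w[T]}=\int_0^T\!\!\int_{|x|>\rho}(b-a)\,\partial_t\zeta\,\partial_tw-\int_0^T\!\!\int_{S_\rho}\partial_r\zeta\,\partial_tw .
\end{equation}

We claim that $G$ contributes to neither integral. The function $t_0(x)=\max_\theta(\tau_0(\theta)+x\cdot\theta)$ is $1$-Lipschitz, and $z_h=0$ for $t\ge t_0(x)$ by~\eqref{LP}. Finite speed of propagation then gives $\zeta=0$ for $t_0(x)<t\le T$. If $G\ne\emptyset$, then $c\equiv1$, so $w=0$ for $t<d(x)$. Since $t_0\le d$ on $G$, the claim follows.

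Thus the first integral in~\eqref{green} is zero, and Lemma~\ref{exterior} yields
\begin{equation}\label{sphere}
\scal{z_h[T]}{w[T]}^2\le\norm h^2\int_0^T\!\!\int_{S_\rho\setminus G}(\partial_tw)^2 .
\end{equation}
Multiply by $b(\rho)$, integrate in $\rho$, and then take the supremum over $\norm h=1$. By~\eqref{energy}, we obtain $\kappa\norm{Qw[T]}^2\le\norm g^2-\norm{w[T]}^2$, that is,
\[
(1+\kappa)\norm{Qw[T]}^2+\norm{(I-Q)w[T]}^2\le\norm g^2 .
\]
Let $Z=W_0(T)\iota f$. By~\eqref{duality} and the Cauchy--Schwarz inequality,
\[
\scal{Kf}g^2\le\Big(\frac{\norm{QZ}^2}{1+\kappa}+\norm{(I-Q)Z}^2\Big)\norm g^2 .
\]
Since $\norm Z=\norm f$, this is the assertion.
\end{proof}

In Theorem~\ref{full}(b) we have $G=\emptyset$ and $\tau_0=T-R'\ge R$. By~\eqref{sym}, $W_0(T)\iota f\in\mathcal D$. Hence $\norm K^2\le1/(1+\kappa)$.

\subsection{The transmitted wave}

We now finish the proof of (b). Let $f\in C_0^\infty(\Omega)$ and $h_f=\sum\eta^f_{\ell m}Y_{\ell m}$. Let $u$ solve $L_au=0$ with $u=z_{h_f}$ for $t\le-T$. By~\eqref{duality}, $\scal{Kf}g=\scal{u[0]}{\iota g}$.

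For $\re s>0$, the function $sr\hat u_{\ell m}$ solves~\eqref{ode}. It is a multiple of $U$, because $\hat u$ is $H^1$ near the origin. As in Lemma~\ref{exterior}, it differs from $2(-1)^\ell\hat\eta^f_{\ell m}U_0$ by a multiple of $V$ for $r\ge R'$. Taking the Wronskian with $V$, we find
\[
sr\hat u_{\ell m}=2(-1)^\ell\,\frac{\hat\eta^f_{\ell m}}{F_\ell}\,U .
\]
Since $|F_\ell|\ge1$, the Paley--Wiener theorem provides a profile $\tilde h$, supported in $\{\tau\ge-R\}$, whose coefficients have the transforms $\hat\eta^f_{\ell m}/F_\ell$. All its $\tau$-derivatives are in $L^2$, so $\tilde z=z_{\tilde h}$ is smooth. By~\eqref{funk}, $u=\tilde z$ in $B_R\times\R$. Consequently
\begin{equation}\label{transfer}
\scal{Kf}g=\scal{\tilde z[0]}{\iota g}=\frac1{2\pi}\sum_{\ell,m}\int_\R\frac{\hat\eta^f_{\ell m}(i\omega)\,\overline{\hat\eta^g_{\ell m}(i\omega)}}{F_\ell(i\omega)}\ud\omega .
\end{equation}
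This formula extends to all $f,g\in X$ by density. By~\eqref{sym}, the real functions $\eta^f_{\ell m}$ and $\eta^g_{\ell m}$ are both even or both odd. The numerator is therefore real, hence symmetric in $f$ and $g$. So $K$ is self-adjoint.

For the bound $\sqrt6/(1+\kappa)$ we may assume $\kappa\ge1$. Choose $\rho_*\in(R,R']$ with $\int_R^{\rho_*}b=(1+\kappa)/2$. For $s=i\omega\neq0$, every solution of~\eqref{ode} satisfies $\re(\bar yy'/s)'=b|y|^2$. Therefore, at $r=\rho_*$, Lemma~\ref{hadamard} gives
\begin{align*}
\Phi_-&:=\re(\bar UU'/s)=\int_R^{\rho_*}b|U|^2\ge\int_R^{\rho_*}b|U_0|^2,\\
\Phi_+&:=-\re(\bar VV'/s)=1+\int_{\rho_*}^{R'}b|V|^2\ge\frac{1+\kappa}2 .
\end{align*}
Both numbers are positive, so $U$ and $V$ do not vanish at $\rho_*$. At this point,
\[
|F_\ell|\ge|UV|\,\re\Big(\frac{U'}{sU}-\frac{V'}{sV}\Big)=\frac{|V|}{|U|}\Phi_-+\frac{|U|}{|V|}\Phi_+\ge2\sqrt{\Phi_-\Phi_+}.
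\]
Hence $|F_\ell|^2\ge2(1+\kappa)\int_R^{\rho_*}b|U_0|^2$. With~\eqref{funk} and Plancherel's theorem, this gives
\begin{equation}\label{smalltrace}
\int_R^{\rho_*}b(\rho)\int_\R\int_{S_\rho}(\partial_t\tilde z)^2\ud\rho\le\frac2{1+\kappa}\norm f^2 .
\end{equation}

Next fix $\rho>R$, and let $\zeta$ solve the wave equation in $B_\rho$ with $\zeta=0$ on $S_\rho$ and $\zeta[0]=\iota g$. The classical multiplier identity (see~\cite{Ko}) reads
\[
\frac\rho2\int_{-2\rho}^0\int_{S_\rho}(\partial_r\zeta)^2=2\rho\norm g^2+\Big[\int_{B_\rho}\partial_t\zeta\,(x\cdot\nabla\zeta+\zeta)\Big]_{t=-2\rho}^{t=0}.
\]
The integral in brackets vanishes at $t=0$. Its modulus is always at most $\rho\norm g^2$, because $\int(x\cdot\nabla\zeta+\zeta)^2=\int(x\cdot\nabla\zeta)^2-2\int\zeta^2$. Thus $\int_{-2\rho}^0\int_{S_\rho}(\partial_r\zeta)^2\le6\norm g^2$. As $\tilde z$ vanishes in $B_\rho$ for $t\le-2\rho$, Green's formula gives
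\[
\scal{Kf}g^2=\Big(\frac12\int_{-2\rho}^0\int_{S_\rho}\partial_t\tilde z\,\partial_r\zeta\Big)^2\le\frac32\norm g^2\int_\R\int_{S_\rho}(\partial_t\tilde z)^2 .
\]
Multiply by $b(\rho)$, integrate over $(R,\rho_*)$, and use~\eqref{smalltrace}. The result is $\scal{Kf}g^2\le6(1+\kappa)^{-2}\norm f^2\norm g^2$. This proves (b).

\subsection{Lower bounds}

Let $\Omega=B_R$ and $f(x)=R^2-|x|^2$ on $\Omega$. By~\eqref{radon}, on $[-R,R]$ the profile $h_f$ equals $\frac12\tau(R^2-\tau^2)$ if $X=L^2(\Omega)$, and $\frac12(R^2-3\tau^2)$ if $X=H^1_0(\Omega)$. Put
\[
q(\tau)=\scal{h_f(\cdot-\tau)}{h_f}_{L^2(\R\times S_1)} .
\]
This function is continuous, vanishes for $|\tau|\ge2R$, and satisfies $|q|\le q(0)=\norm f^2$. Since $h_f$ has a constant sign near each end of $(-R,R)$, there is $\tau_1\in(0,2R)$ such that $q$ has no zero in $[\tau_1,2R)$.

Only $\ell=0$ occurs in~\eqref{transfer}. Write $F=F_0$. Then $U_0=\sinh sr$, and $F=e^{-sr}(U'/s+U)$ for $r$ beyond the support of $b$.

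\emph{Thin shells.} Let $b=\frac\kappa\epsilon\mathbf 1_{(R,R+\epsilon)}$ and $\epsilon\to0$. For fixed $s$, integrating~\eqref{ode} gives $U(R+\epsilon)\to\sinh sR$ and $U'(R+\epsilon)/s\to\cosh sR+\kappa\sinh sR$. Hence, for $\re s\ge0$,
\[
\frac1{F(s)}\longrightarrow\frac1{1+\frac\kappa2(1-e^{-2sR})}=\frac2{2+\kappa}\sum_{n\ge0}\Big(\frac\kappa{2+\kappa}\Big)^ne^{-2nRs}.
\]
We have $|F|\ge1$, and $q(2nR)=0$ for $n\ge1$. Dominated convergence in~\eqref{transfer} gives $\scal{Kf}f\to\frac2{2+\kappa}\norm f^2$. This is the second assertion of (c).

\emph{Positivity.} Return to $b=k\phi_0$. We show that $1/F$ is the Laplace transform of a finite positive measure $m_k$; this reflects Kac's probabilistic model of the telegraph equation~\cite{Ka}. Extend $U$ as an odd function of $r$ and $b$ as an even one, and put $\alpha=(U'/s+U)/F$. Then
\[
\alpha'(r)=\Big(s+\frac{b(r)}2\Big)\alpha(r)-\frac{b(r)}2\alpha(-r),\qquad\alpha(R')=e^{sR'},\qquad\alpha(0)=\frac1F .
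\]
So, for $|r|\le R'$,
\[
\alpha(r)=e^{sr-\frac12\int_r^{R'}b}+\int_r^{R'}e^{-s(r'-r)-\frac12\int_r^{r'}b}\;\frac{b(r')}2\,\alpha(-r')\ud r' .
\]
For $\re s\ge0$, the integral operator has norm at most $1-e^{-\kappa}$ on $C([-R',R'])$. Each term of the Neumann series for $\alpha(0)$ is the Laplace transform of a positive measure on $[-R',\infty)$, and the masses are summable. This defines $m_k$, and~\eqref{transfer} becomes
\begin{equation}\label{qm}
\scal{Kf}f=\int q\ud m_k .
\end{equation}

\emph{Growth of $F$.} Fix $\lambda>0$ and take $s=k\lambda$, so that $U>0$ for $r>0$. Put $v=U'/(kU)$ and $v_\infty=\sqrt{\lambda^2+\lambda\phi_0}$. On $[R,R']$,
\[
v'=k(v_\infty^2-v^2),\qquad v(R)=\lambda\coth(k\lambda R).
\]
Thus $v\ge\lambda$, and $v$ is bounded uniformly for $k\ge1$. For any smooth $v_1\ge0$ we have, almost everywhere,
\[
|v-v_1|'\le-k\lambda|v-v_1|+k|v_\infty^2-v_1^2|+|v_1'| .
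\]
Hence $\limsup_{k\to\infty}\lambda\int|v-v_1|\le\int|v_\infty^2-v_1^2|$. Letting $v_1\to v_\infty$ in $L^2$, we see that $v\to v_\infty$ in $L^1(R,R')$. Since
\[
F(k\lambda)=e^{-k\lambda R'}\Big(1+\frac{v(R')}\lambda\Big)\sinh(k\lambda R)\exp\Big(k\int_R^{R'}v\Big),
\]
we conclude that
\begin{equation}\label{wkb}
k^{-1}\log F(k\lambda)\longrightarrow\Lambda(\lambda).
\end{equation}

\emph{Large gains.} We use Cram\'er's change of measure (see~\cite[Section 2.3]{DZ}). Fix $\tau_*\in(\tau_1,2R)$, and let $\lambda$ solve $\Lambda'(\lambda)=\tau_*$. Consider the probability measures $\ud\nu_k=F(k\lambda)e^{-k\lambda\tau}\ud m_k$. By~\eqref{wkb}, for small real $\xi$,
\[
\lim_{k\to\infty}\frac1k\log\int e^{-k\xi\tau}\ud\nu_k=\Lambda(\lambda)-\Lambda(\lambda+\xi)=-\xi\tau_*+o(\xi).
\]
Chebyshev's inequality, with $\xi$ of either sign, shows that $\nu_k(I)\to1$ for every interval $I=[\tau_*-\epsilon,\tau_*+\epsilon]$. Take $I\subset(\tau_1,2R)$. As $q$ does not change sign on $[\tau_1,\infty)$, \eqref{qm} gives
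\[
F(k\lambda)\,|\scal{Kf}f|\ge\nu_k(I)\,e^{k\lambda(\tau_*-\epsilon)}\min_I|q|-q(0)\,e^{k\lambda\tau_1}.
\]
The last term is negligible, and $\epsilon$ is arbitrary. Therefore
\[
\liminf_{k\to\infty}k^{-1}\log\norm K\ge\lambda\tau_*-\Lambda(\lambda).
\]
As $\tau_*\to2R$, the right side tends to $-\gamma$. Together with (a), this proves (c) and completes the proof of Theorem~\ref{full}.

\section{Proof of Theorems~\ref{partial} and~\ref{speed}}\label{sec:partial}

\subsection{A trace identity with an affine weight}

The identities of~\cite{FPR} carry the weight $t$. With the weight $1/t$, an affine function can be inserted. The reason is that a certain kernel vanishes off the diagonal, as in the inversion formulas of Palamodov~\cite{Pa} and Natterer~\cite{Na}. Let $u_f$ denote the free wave with $u_f[0]=(f,0)$.

\begin{Lemma}\label{trace}
For $f,g\in C_0^\infty(B_\rho)$ and every affine function $\psi$ on $\R^3$,
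\[
\int_0^\infty\!\!\int_{S_\rho}\frac\psi t\,u_fu_g=\frac\rho2\int_{B_\rho}\frac{\psi(x)f(x)g(x)}{\rho^2-|x|^2}\ud x .
\]
\end{Lemma}

\begin{proof}
By scaling, take $\rho=1$. For $\xi\in S_1$, put
\[
M_f(\xi,\sigma)=\int f(x)\,\delta(\sigma-|x-\xi|^2)\ud x .
\]
This function is smooth, with compact support in $\{\sigma>0\}$. Kirchhoff's formula reads $u_f(\xi,t)=\frac t\pi\partial_\sigma M_f(\xi,t^2)$. So the left side of the identity equals $\frac1{2\pi^2}\int_{S_1}\psi\int\partial_\sigma M_f\,\partial_\sigma M_g\ud\sigma\ud\xi$.

Let $\chi\in C_0^\infty(\R)$ be even, with integral $1$. Mollifying in $\sigma$, we write this quantity as
\[
-\lim_{\epsilon\to0}\frac1{2\pi^2\epsilon^3}\iint f(x)g(y)\int_{S_1}\psi(\xi)\,\chi''\Big(\frac{|x-\xi|^2-|y-\xi|^2}\epsilon\Big)\ud\xi\ud x\ud y .
\]
Set $x=y+\epsilon r\theta$ with $r>0$, $\theta\in S_1$, and put $\mu_0=\theta\cdot(x+y)/2$. The argument of $\chi''$ is $2r(\mu_0-\theta\cdot\xi)$. The mean of $\psi$ over the circle $\{\xi\in S_1:\theta\cdot\xi=\mu\}$ is $\psi(\mu\theta)$. The expression becomes
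\[
-\lim_{\epsilon\to0}\frac1\pi\int g(y)\int_{S_1}\int_0^\infty f(y+\epsilon r\theta)\,N\ud r\ud\theta\ud y,
\]
where
\begin{align*}
N&=r^2\int_{-1}^1\psi(\mu\theta)\,\chi''\big(2r(\mu-\mu_0)\big)\ud\mu\\
&=\Big[\frac r2\psi(\mu\theta)\,\chi'\big(2r(\mu-\mu_0)\big)-\frac{\theta\cdot\nabla\psi}4\,\chi\big(2r(\mu-\mu_0)\big)\Big]_{\mu=-1}^{\mu=1}.
\end{align*}
On the support of $f(x)g(y)$, $|\mu_0|$ stays below a constant smaller than $1$. There $N$ is bounded, and it vanishes for large $r$, uniformly in $\epsilon$. We may thus pass to the limit, with $\mu_0=\theta\cdot y$.

The two endpoints contribute equally, by the change $\theta\mapsto-\theta$. Using $\int_0^\infty\chi=\frac12$ and $\int_0^\infty r\chi'(r)\ud r=-\frac12$, we obtain
\[
\frac1{8\pi}\int f(y)g(y)\int_{S_1}\Big(\frac{\psi(0)+\theta\cdot\nabla\psi}{(1-\theta\cdot y)^2}+\frac{\theta\cdot\nabla\psi}{1-\theta\cdot y}\Big)\ud\theta\ud y .
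\]
Now $\int_{S_1}(1-\theta\cdot y)^{-2}\ud\theta=4\pi/(1-|y|^2)$. By symmetry, the vector
\[
\int_{S_1}\theta\,\big((1-\theta\cdot y)^{-2}+(1-\theta\cdot y)^{-1}\big)\ud\theta
\]
is a multiple of $y$. Its scalar product with $y$ is $\int_{S_1}((1-\theta\cdot y)^{-2}-1)\ud\theta$, so the vector is $4\pi y/(1-|y|^2)$. The inner integral is therefore $4\pi\psi(y)/(1-|y|^2)$.
\end{proof}

\subsection{Data on a cap}

We prove Theorem~\ref{partial}(a). Take $\psi=H-x_3$ and $\rho\in(R,R')$, and put $\Gamma_\rho=S_\rho\cap\{x_3<H\}$. Then $\psi\ge\delta$ on $\Omega$, $\psi\le\rho+H$ on $\Gamma_\rho$, and $\psi\le0$ on the rest of $S_\rho$. The unobserved part of the sphere thus has the favorable sign.

Let $z$ be the free wave with $z[0]=\iota g$. For $t>0$, it vanishes on $S_\rho$ unless $\rho-R\le t\le T$. We claim that
\begin{equation}\label{obs}
\frac{\rho+H}{\rho-R}\int_0^T\!\!\int_{\Gamma_\rho}(\partial_tz)^2\ge\int_0^\infty\!\!\int_{\Gamma_\rho}\frac\psi t(\partial_tz)^2\ge\frac{3\delta}{4\rho}\norm g^2 .
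\end{equation}
The first inequality is clear. If $X=L^2(\Omega)$, then $\partial_tz=u_g$, and Lemma~\ref{trace} gives the second one, even with $\delta/\rho$.

If $X=H^1_0(\Omega)$, then $z=u_g$, and we apply Lemma~\ref{trace} to the pair $(g,-\Delta g)$. At each point of $S_\rho$, integration by parts gives
\[
-\int_0^\infty\frac{z\,\partial_{tt}z}t\ud t=\int_0^\infty\Big(\frac{(\partial_tz)^2}t-\frac{z^2}{t^3}\Big)\ud t=\int_0^\infty\frac1t\Big(\partial_tz-\frac zt\Big)^2\ud t .
\]
This quantity lies between $0$ and $\int_0^\infty t^{-1}(\partial_tz)^2\ud t$. Write $\beta=\rho^2-|x|^2$ and $g=\beta v$. It follows that
\[
\int_0^\infty\!\!\int_{\Gamma_\rho}\frac\psi t(\partial_tz)^2\ge-\frac\rho2\int\psi\,v\,\Delta(\beta v)=\frac\rho2\int\psi\,\big(\beta|\nabla v|^2+3v^2\big).
\]
For the last equality, expand $\Delta(\beta v)=\beta\Delta v-4x\cdot\nabla v-6v$ and integrate by parts. The coefficient of $v^2$ is $-\frac12\Delta(\psi\beta)-2\operatorname{div}(\psi x)+6\psi=3\psi$. Finally,
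\[
|\nabla g|^2=|\beta\nabla v-2xv|^2\le\big(\beta+\tfrac43|x|^2\big)\big(\beta|\nabla v|^2+3v^2\big),
\]
and $\beta+\frac43|x|^2\le\frac43\rho^2$. This proves~\eqref{obs}.

We pass from $z$ to $w$ by the standard comparison of free and damped waves (\cite{Hr}, see also~\cite{BM}). The difference satisfies $L_0(z-w)=a\partial_tw$ with zero initial state. Hence $\norm{\partial_t(z-w)(t)}_{L^2}\le\int_0^t\norm{a\partial_tw}_{L^2}$, and since $a\le k$,
\begin{equation}\label{compare}
\int_0^T\!\!\int a(\partial_tz)^2\le(1+kT)^2\int_0^T\!\!\int a(\partial_tw)^2 .
\end{equation}
The left side is at least $k\int\phi_0(\rho)\int_0^T\int_{\Gamma_\rho}(\partial_tz)^2\ud\rho$. By~\eqref{obs} and~\eqref{energy},
\[
\norm{w[T]}^2\le\Big(1-\frac{3k\delta}{4(1+kT)^2}\int_R^{R'}\frac{\rho-R}{\rho(\rho+H)}\phi_0(\rho)\ud\rho\Big)\norm g^2 .
\]
By~\eqref{duality}, $|\scal{Kf}g|\le\norm f\norm{w[T]}$, which concludes the proof.

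\begin{Remark}
For $c\equiv1$, inequality~\eqref{sphere} also holds with $a=b=0$, $G=\emptyset$ and $h=h_g$. It then reads $\norm g^2\le\int_0^T\int_{S_\rho}(\partial_tz)^2$. With~\eqref{compare}, this gives
\[
\norm K^2\le1-\frac\kappa{(1+kT)^2}
\]
under the hypothesis of Theorem~\ref{full}(a). So~\eqref{old} is improved for small $k$ as well, even if $\phi$ is not radial.
\end{Remark}

\subsection{Data with a distant gap}

We prove Theorem~\ref{partial}(b). As in~\cite{DK}, we use that each plane is swept by two opposite plane waves. By~\eqref{gap}, $\tau_G(\theta)+\tau_G(-\theta)\ge0$. So $\tau>\tau_G(\theta)$ implies $-\tau<\tau_G(-\theta)$. By~\eqref{sym}, at least half of $\norm{h_f}^2$ is carried by $\{\tau<\tau_G(\theta)\}$. Also $h_f=0$ for $\tau>T-R'$. Hence $\norm{QW_0(T)\iota f}^2\ge\frac12\norm f^2$, and Proposition~\ref{leak} gives
\[
\norm K^2\le1-\frac\kappa{2(1+\kappa)}=\frac{2+\kappa}{2+2\kappa}.
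\]

\subsection{Variable speed}

We prove Theorem~\ref{speed}. Here $G=\emptyset$. Let $p[t]=W_0(t)\iota f$, and fix $\chi\in C_0^\infty(B_{2R'})$ equal to $1$ on $B_{R'}$. The function $(1-\chi)p$ has zero initial state and satisfies
\[
(\partial_{tt}-\Delta)\big((1-\chi)p\big)=2\nabla\chi\cdot\nabla p+p\Delta\chi .
\]
In Duhamel's formula, the source at time $t$ generates a free wave whose profile is supported in $|\tau-t|\le2R'$, by~\eqref{radon}. So the times $t\le T-3R'$ contribute to $p[T]$ an element of $\mathcal D$. What remains of $p[T]$ is $\chi p[T]$ plus the contribution of the times in $[T-3R',T]$. Its squared norm is at most $C\mathcal E(T)\norm f^2$, with $C$ depending only on $R'$ and $\inf c$. Thus $\norm{Qp[T]}^2\ge(1-C\mathcal E(T))\norm f^2$, and Proposition~\ref{leak} gives the theorem.

\section{Conclusions}

With constant speed and complete noise-free data in $\R^3$, the contraction factor of the algorithm of~\cite{BM} decays exponentially in the gain. For radial feedback and $\Omega=B_R$, the exponent is known exactly, and the worst case for a given total gain $\kappa$ is known within a factor $3/2$. Explicit geometric rates also hold for a half-sphere of detectors, for objects strictly inside its convex hull.

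Two questions are left open. We do not know whether $\norm K\le2/(2+\kappa)$ for every radial gain. We also do not claim that the limited view bounds are sharp. In particular, the bound of Theorem~\ref{partial}(a) deteriorates for large gains and thin shells, and we have removed this defect only in the situation of Theorem~\ref{partial}(b).

\end{document}
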